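# Sharp Sample Sizes for Compositional Covariate Importance Testing via Moment Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional data often consist of a few abundant parts and many rare ones. Bhaduri, Ma and Janson test whether a part belongs to the Markov boundary of a response by partial conjunction of bivariate tests, and they observe that rare parts can ruin the power to detect abundant ones. We determine how much of this loss is unavoidable.

For a binary response and a known covariate distribution, we prove a lower bound on the sample size of every valid test, in terms of the mean abundances. For a fixed effect size, and for factor, Dirichlet and Dirichlet-multinomial covariates of bounded concentration, we construct a finite-sample valid test that matches the bound, up to constants and a small change in the sparsity levels.

The resulting rates form a staircase. Suppose the tested covariate has mean abundance $1/2$ and the other $p-1$ share the rest equally. Suppose it moves the response probability from $(1-d)/2$ to $(1+d)/2$, and at most a fraction $u<1/2$ of the covariates are important. Then the minimax sample size has order $p^{1-1/k}$, where $k$ is the least odd integer above $\arcsin(\frac{u}{1-u})/\arcsin d$, provided this ratio is not itself an odd integer. At any level $\alpha$ with $\alpha\log(1/u)<(1-\alpha)(1-u)$, the Simes and Bonferroni partial conjunction tests need order $p$ samples, whichever bivariate tests they use. They can therefore be improved by a factor of order $p^{1/k}$, and by no more.

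## 1 Introduction

### 1.1 Background and Motivation

When covariates sum to one, the effect of one covariate has meaning only in comparison with others. Bhaduri, Ma and Janson (2025), henceforth BMJ, resolve this ambiguity by calling a covariate important if it lies in the unique nontrivial Markov boundary of the response. Their test, called BCP, pairs the covariate with each of the others and runs a conditional independence test on every pair. It then combines the p-values, using a strict upper bound $\bar s$ on the number of important covariates.

A pair containing a rare covariate carries little information. BMJ point out (their Section 3.3) that rare covariates can therefore prevent BCP from detecting an abundant one. Their remedy is to condition on the rare covariates, which requires an extra assumption about the abundant ones. This leaves open whether the difficulty comes from the method or from the problem.

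**Example 1.** Let $X$ encode a factor with $p$ levels. Level 1 has probability $1/2$, and the other levels are equally likely. A disease has probability $0.55$ at level 1 and $0.45$ at every unimportant level. Up to a fraction $u$ of the levels are important, with arbitrary disease probabilities. The analyst knows $u$ and wants to establish that level 1 is important.

If she were told which of the other levels are unimportant, she could pool them, and a bounded sample would suffice. Without that information, our results give the following orders for the sample size as $p\to\infty$, at level 5% and power 95%. The endpoints are rounded.

| fraction $u$ | best valid test | best BCP test |
|---|---|---|
| $0.001$ to $0.091$ | $1$ | $p$ |
| $0.091$ to $0.228$ | $p^{2/3}$ | $p$ |
| $0.228$ to $0.324$ | $p^{4/5}$ | $p$ |
| $0.324$ to $0.392$ | $p^{6/7}$ | $p$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
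| just below $1/2$ | $p^{16/17}$ | $p$ |

To show that level 1 is important, the analyst must rule out that most rare levels also have probability $0.55$. The important levels can hide the answer by making the first $k-1$ moments of the disease probabilities agree under the two explanations. The first evidence then comes from levels observed $k$ times, and such levels appear at about $p^{1-1/k}$ samples. BCP has to wait until a constant fraction of all levels has been observed.

### 1.2 Contributions

All results concern a binary response and a known covariate distribution.

1. **A lower bound for all tests.** Theorem 2.1 bounds the sample size of every valid test. It holds for every abundance profile, and for every covariate distribution in which no pair of covariates is determined by the rest.

2. **A matching test.** Theorem 3.1 attains the bound for factor, Dirichlet and Dirichlet-multinomial covariates. Its constants depend on the effect and on the concentration parameter, and the sparsity levels change by an arbitrarily small proportion plus a constant. The test's validity needs no model for the response. Corollaries 4.1 and 4.2 derive the staircase and locate its steps exactly.

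3. **The exact loss of BCP.** Theorem 4.1 limits the power of BCP for every choice of bivariate tests. In the setting of the staircase, and under a mild condition on the level, it identifies the order of the best sample size that BCP can achieve.

### 1.3 Related work

BMJ prove that their procedures are valid and study power by simulation. They build on the partial conjunction tests of Benjamini and Heller (2008). We know of no published sample size lower bound for their problem. The need for a null reference set also arises in differential abundance analysis (Brill et al., 2022).

The closest minimax result is that of Kotekal and Gao (2024), who estimate the common mean of a majority of Gaussian observations when the other means are arbitrary. There every coordinate is observed once, with the same precision. Here the precisions are arbitrary, and at the critical sample size most covariates may never be observed. Tian et al. (2017) and Musco et al. (2024) use moments to estimate a population of coin biases when each coin is tossed equally often.

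Several of our tools are established ones:

- Lower bounds from moment-matching priors appear in Lepski et al. (1999). Wu and Yang (2019) combine them with Chebyshev polynomials.
- Exponents $1-1/k$ caused by $k$-fold repetitions appear in Raskhodnikova et al. (2009) and Acharya et al. (2017).
- Our final test statistic is the detector of Goldenshluger et al. (2015), which descends from work of Le Cam and Birgé.
- The aim of one formula for every known frequency profile follows Valiant and Valiant (2017).

What is new is the formula for this problem, the reductions that connect it in both directions to model-free inference on the simplex, and the limit on BCP.

### 1.4 Notation

We write $[p]=\{1,\dots,p\}$, $e_i$ for the $i$th coordinate vector, and $\delta_x$ for the point mass at $x$. Sums of subsets of $\mathbb R^2$ are Minkowski sums. We write $f\asymp g$ if $f/g$ stays between two positive constants for all large $p$.

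### 1.5 Outline

Section 2 states the problem and the lower bound. Section 3 constructs the matching test. Section 4 derives explicit rates and compares them with BCP. Section 5 discusses limitations. The longer proofs are in Appendix A.

## 2 A lower bound for all valid tests

### 2.1 The testing problem

We observe $n$ independent copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X$ lies in the simplex $\{x\in[0,1]^p:\sum_i x_i=1\}$. The law $F$ of $X$ is known, as it is for the conditional randomization test (Candès et al., 2018) that BMJ use. Let $w_i=\mathbb E X_i$. We test covariate 1 and order the others so that
$$w_2\ge w_3\ge\dots\ge w_p.$$
We always assume that $F$ is *nondegenerate*: for $i\neq j$, $X_i$ is not almost surely a function of $X_{\{i,j\}^c}$.

Following BMJ, define
$$\mathcal H_{i,j}:\ Y\perp\!\!\!\perp X_{\{i,j\}}\mid X_{\{i,j\}^c},\qquad \mathcal S=\{j:\mathcal H_{i,j}\text{ is false for every }i\ne j\}.$$
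A set $\mathcal M$ is a *Markov blanket* if $Y\perp\!\!\!\perp X_{\mathcal M^c}\mid X_{\mathcal M}$. A *Markov boundary* is a minimal blanket. We call the law of $(X,Y)$ *regular* if $\mathcal S$ is its unique Markov boundary of size less than $p-1$. This is case (b) of BMJ's Assumption 1.

Fix integers $1\le s<\bar s\le p-1$, a level $\alpha\in(0,1/2)$, and distinct numbers $a,b\in[0,1]$. Put $d=|b-a|$.

**Definition 2.1 (Minimax sample size).** The null class $\mathcal N$ consists of all regular laws with $1\notin\mathcal S$ and $|\mathcal S|<\bar s$.

The alternative class $\mathcal A$ consists of all regular laws with $1\in\mathcal S$, $|\mathcal S|\le s$ and $\mathbb P(Y=1\mid X)=\mu(X)$. Here $\mu$ is any function that is 1-Lipschitz on the simplex for the $\ell_1$ norm and satisfies
$$\mu(e_1)=b,\qquad \mu(e_i)=a\quad\text{for all } i\notin\mathcal S.$$

The *minimax sample size* $n^*$ is the least $n$ for which some possibly randomized test has level $\alpha$ on $\mathcal N$ and power at least $1-\alpha$ on $\mathcal A$. If there is no such $n$, then $n^*=\infty$.

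Thus $\bar s$ is the analyst's bound, $s$ bounds the true sparsity, and $d$ is the effect size.

Our hard instances are linear. For $q\in[0,1]^p$, let $\mathbb P_q$ be the law with $\mathbb P(Y=1\mid X)=q^\top X$.

**Lemma 2.1.** Under $\mathbb P_q$, $\mathcal H_{i,j}$ holds if and only if $q_i=q_j$. Moreover, a test as in Definition 2.1 rejects under $\mathbb P_q$ with probability

(a) at most $\alpha$, if $\#\{i:q_i\ne q_1\}<\bar s$;

(b) at least $1-\alpha$, if $q_1=b$ and $\#\{i\ge2:q_i\neq a\}<s$.

*Proof.* Since $Y$ is binary, $\mathcal H_{i,j}$ says that $q^\top X$ is almost surely a function of $X_{\{i,j\}^c}$. By the sum constraint, $q^\top X$ equals $(q_i-q_j)X_i$ plus such a function. Nondegeneracy gives the first claim.

Suppose $q$ is constant on a set $G$ with $|G|\ge2$ and has no other ties. Then $\mathcal S=G^c$, and $\mathcal S$ is a blanket. If $\mathcal M$ is any blanket with $|\mathcal M|<p-1$, then $\mathcal H_{i,j}$ holds for all distinct $i,j\in\mathcal M^c$, so $\mathcal M\supseteq\mathcal S$. Hence $\mathbb P_q$ is regular.

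Take $G=\{i:q_i=q_1\}$ in case (a) and $G=\{i:q_i=a\}$ in case (b). In both cases $|G|\ge 2$. An arbitrarily small change of the entries outside $G\cup\{1\}$ removes all other ties. It gives a law in $\mathcal N$ in case (a) and in $\mathcal A$ in case (b). Rejection probabilities are continuous in $q$, which proves both claims. ∎

In particular, $n^*=\infty$ if $\bar s+s>p$. Indeed, the vector with first $s$ entries $b$ and all other entries $a$ then satisfies both (a) and (b).

### 2.2 Hiding the baseline

We first record how many important covariates it takes to make $k$ moments agree.

**Definition 2.2 (Masking region).** For $k\ge0$, let $R_k$ be the set of $(u,v)\in[0,\infty)^2$ for which there are probability measures $\nu,\nu'$ on $[0,1]$ with
$$\nu(\{b\})\ge1-u,\qquad \nu'(\{a\})\ge1-v,\qquad \int x^m\,d\nu=\int x^m\,d\nu'\quad(1\le m\le k).$$
We call $\nu,\nu'$ *witnesses* for $(u,v)$.

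The sets $R_k$ decrease with $k$, starting from $R_0=[0,\infty)^2$. Each is convex and is preserved by increasing either coordinate. Each is closed, by weak compactness. Each contains $(1,0)$, with witnesses $\nu=\nu'=\delta_a$.

Only finitely many of these sets differ. Let $K$ be the least odd positive integer with $2\sin(\pi/(2K))\le d$.

**Lemma 2.2.** Every $(u,v)\in R_K$ has $u+v\ge1$ and has witnesses with $\nu=\nu'$.

*Proof.* Let $\psi$ be the affine function with $\psi(b)=-\psi(a)=\sin(\pi/(2K))$. Its slope is at most 1 in absolute value and it vanishes at $(a+b)/2$, so $|\psi|\le1$ on $[0,1]$. Because $K$ is odd,
$$f=\tfrac12+\tfrac12\sin(K\arcsin\psi)$$
is a polynomial of degree $K$. It maps $[0,1]$ into $[0,1]$, with $f(b)=1$ and $f(a)=0$. Any witnesses therefore satisfy $1-u\le\int f\,d\nu=\int f\,d\nu'\le v$. Now take $\nu=\nu'=x\delta_a+(1-x)\delta_b$ with $x=\min(u,1)$. ∎

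Next we record how many moments a sample of size $t$ can reveal. For $t\geq 0$ and $2\le i\le p$, let
$$\kappa_i(t)=\#\Big\{k\in[K]:\ \sum_{l=i}^p(tw_l)^k>1\Big\}.$$
Since $\ell_k$ norms decrease with $k$, the displayed inequality holds exactly for $k\le\kappa_i(t)$. Informally, $\kappa_i(t)$ is the largest number of repetitions, up to $K$, to be expected among covariates $i,\dots,p$.

**Definition 2.3 (Critical size).** For $x,y\ge0$, let
$$T(x,y)=\sup\{t:(x,y)\in\mathcal R(t)\},\qquad\text{where}\quad \mathcal R(t)=\sum_{i=2}^pR_{\kappa_i(t)}.$$

The set $\mathcal R(t)$ shrinks as $t$ grows. The function $T$ takes values in $[1,\infty]$ and is nondecreasing in both arguments. It is the sample size up to which $x$ important covariates under the null, and $y$ under the alternative, can match all visible moments.

**Theorem 2.1 (Lower bound).** Let $\eta\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\eta$, such that for every nondegenerate $F$,
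$$n^*\ge c\left\{\frac1{w_1}+T(\bar s_-,s_-)\right\},\qquad\text{where } x_-=\max\{(1-\eta)x-C,\,0\}.$$

The proof is in Appendix A.1. A selection procedure that controls the familywise error rate yields a valid test of covariate 1. The bound therefore also applies to discovering that covariate by any such procedure.

## 3 A test that attains the bound

### 3.1 Reduction to a single factor

Let $A>0$ and $L\in\{1,2,\dots,\infty\}$, and suppose all $w_i>0$. Draw $\Theta\sim\mathrm{Dirichlet}(Aw)$. Then draw $L$ independent *reads* from the distribution $\Theta$ on $[p]$, and let $X$ be their vector of relative frequencies. For $L=\infty$, set $X=\Theta$.

We call this law a *Dirichlet-multinomial design with concentration $A$*. It is nondegenerate and has mean $w$. The case $L=1$ is a factor, and $L=\infty$ is the Dirichlet distribution.

Under the null the regression function can be highly nonlinear. We remove the nonlinearity by giving each observation a random label $I$. Fix an integer $r\ge1$ and let $r'=\min(r,L)$. Given $X$, and independently of $Y$, sample $r'$ of the reads without replacement. If $L=\infty$, sample them independently from $X$. Set $I=i$ if all sampled reads equal $i$, and set $I=0$ if they are not all equal. Let
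$$\theta_i=\mathbb P(Y=1\mid I=i).$$

**Lemma 3.1.** In a Dirichlet-multinomial design:

(a) $\mathbb P(I=i)\ge(1+A)^{-r}w_i$ for all $i\in[p]$.

(b) If $\mathcal M$ is a Markov blanket, then $\theta_i$ is the same for all $i\notin\mathcal M$.

(c) Under any law in $\mathcal A$, $|\theta_i-\mu(e_i)|\le2A/r$ for all $i\in[p]$.

*Proof.* By exchangeability we may take the sampled reads to be the first $r'$. Then
$$\mathbb P(I=i)=\prod_{l=0}^{r'-1}\frac{Aw_i+l}{A+l}.$$
The first factor is $w_i$ and the others are at least $1/(1+A)$. This gives (a).

Given $I=i$, we have $\Theta\sim\mathrm{Dirichlet}(Aw+r'e_i)$, and the remaining reads are independent draws from $\Theta$. By the aggregation property of the Dirichlet distribution, the conditional law of $\Theta_{\mathcal M}$ is the same for every $i\notin\mathcal M$. Hence so is that of $X_{\mathcal M}$. Since $\theta_i=\mathbb E[\mathbb P(Y=1\mid X_{\mathcal M})\mid I=i]$, this gives (b).

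Finally, $|\theta_i-\mu(e_i)|\le2\,\mathbb E[1-X_i\mid I=i]$. This is zero if $r'=L$. Otherwise it is at most $2\,\mathbb E[1-\Theta_i\mid I=i]\le2A/(A+r)$. ∎

### 3.2 The test

The next lemma lets us tolerate the error in Lemma 3.1(c). For $\zeta>0$, write $J_x=[x-4\zeta,x+4\zeta]$.

**Lemma 3.2.** For each $\eta>0$ there is $\zeta\in(0,1/4)$, depending only on $a,b,\eta$, with the following property. Let $k\in[K]$, and let $\nu,\nu'$ be probability measures on $[0,1]$ whose moments of orders $1,\dots,k$ differ by less than $\zeta$. Then
$$(1+\eta)\big(1-\nu(J_b),\,1-\nu'(J_a)\big)\in R_k.$$

*Proof.* Otherwise there are counterexamples $\nu_m,\nu'_m$ along a sequence $\zeta_m\to0$. Let $(u_m,v_m)=(1-\nu_m(J_b),1-\nu'_m(J_a))$. Pass to a subsequence on which $k$ is constant, the measures converge weakly to $\nu,\nu'$, and $(u_m,v_m)\to(u,v)$.

The first $k$ moments of $\nu$ and $\nu'$ agree. By the portmanteau theorem, every closed neighborhood of $b$ has $\nu$-mass at least $1-u$, so $\nu(\{b\})\ge1-u$. Likewise $\nu'(\{a\})\ge1-v$. Thus $(u,v)\in R_k$. For large $m$ we have $(1+\eta)(u_m,v_m)\ge(u,v)$ coordinatewise, so $(1+\eta)(u_m,v_m)\in R_k$. This is a contradiction. ∎

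Fix $\eta\in(0,1)$ and a bound $A_0\ge A$. Take $\zeta$ from Lemma 3.2, put $r=\lceil2A_0/\zeta\rceil$, and choose an integer $h$ with $2e^{-2h\zeta^2}\le\alpha/4$. The test has three steps.

**Step 1.** Draw $N\sim\mathrm{Poisson}(n/2)$, and accept if $N>n$. Otherwise label the first $N$ observations, and flip each of their responses independently with probability $\zeta$. Let $N_i$ be the number with label $i$.

**Step 2.** Accept unless $N_1\ge h$ and the mean of the first $h$ responses with label 1 is within $3\zeta$ of $b$.

**Step 3.** For $i\ge2$, let $O_i$ be the string of the first $\min(N_i,K)$ responses with label $i$. Reject if
$$W:=\prod_{i=2}^p\sqrt{\frac{Q_i^1(O_i)}{Q_i^0(O_i)}}\ \ge\ \frac{\Lambda}{\alpha}.$$

It remains to define $Q^0$, $Q^1$ and $\Lambda$. Let $\lambda_i=n\,\mathbb P(I=i)/2$. Let $\nu$ be a probability measure on $[\zeta,1-\zeta]$. For a binary string $o$ of length $m\le K$ with $y$ ones, put
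$$Q_{i,\nu}(o)=\mathbb P\big(\min\{\mathrm{Poisson}(\lambda_i),K\}=m\big)\int x^y(1-x)^{m-y}\,d\nu(x)>0.$$
Define
$$\mathcal C_0=\Big\{(Q_{i,\nu_i})_{i=2}^p:\sum_i(1-\nu_i(J_b))\le\bar s\Big\},\qquad
\mathcal C_1=\Big\{(Q_{i,\nu_i'})_{i=2}^p:\sum_i(1-\nu'_i(J_a))\le s\Big\}.$$
These sets are nonempty, convex and compact. Let $(Q^0,Q^1)\in\mathcal C_0\times\mathcal C_1$ maximize
$$\prod_{i=2}^p\mathrm{aff}(Q_i^0,Q_i^1),\qquad\text{where}\quad\mathrm{aff}(Q,Q')=\sum_o\sqrt{Q(o)Q'(o)},$$
and let $\Lambda$ be the maximum value.

**Theorem 3.1 (Upper bound).** In every Dirichlet-multinomial design with $A\le A_0$, this test has level $\alpha$ on $\mathcal N$ for every $n$. There is a constant $C$, depending only on $a,b,\alpha,\eta,A_0$, such that its power on $\mathcal A$ is at least $1-\alpha$ whenever
$$n\ge C\left\{\frac1{w_1}+T\big((1+\eta)\bar s+C,\ (1+\eta)s\big)\right\}.$$

The proof is in Appendix A.2. The constants in Theorems 2.1 and 3.1 do not depend on $p$, $w$, $L$, $s$ or $\bar s$.

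## 4 Explicit rates and the comparison with BCP

### 4.1 The staircase

We now let $p\to\infty$ with $a$, $b$ and $\alpha$ fixed.

**Assumption 1.** The designs are Dirichlet-multinomial with bounded concentration, and $w_1\asymp1$. There is a sequence $\tau_p$ such that $w_{\lceil xp\rceil}\asymp\tau_p$ for each fixed $x\in(0,1)$. Finally, $\bar s/p\to u\in(0,1)$ and $s/p\to v\in[0,u]$.

Here $\tau_p$ is the abundance of a typical covariate. Example 1 has $\tau_p=1/p$. A power law $w_i\propto i^{-\gamma}$ with $\gamma>1$ has $\tau_p=p^{-\gamma}$.

**Corollary 4.1 (Staircase).** Under Assumption 1, suppose that $(u,v)\notin R_k$ and that $(1-\epsilon)(u,v)\in R_{k-1}$ for some $\epsilon\in(0,1)$. Then
$$n^*\asymp \frac{p^{-1/k}}{\tau_p}.$$

In two cases the steps have a closed form.

**Corollary 4.2 (Location of the steps).** Under Assumption 1, the conclusion of Corollary 4.1 holds with the following values of $k$.

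(a) Suppose $v=0$ and $0<a<b$. Then $k=1$ if $u<1-a/b$, and $k=2$ if $u>1-a/b$.

(b) Suppose $u=v<1/2$, $a=(1-d)/2$ and $b=(1+d)/2$. If
$$\xi=\frac{\arcsin\big(u/(1-u)\big)}{\arcsin d}$$
is not an odd integer, then $k$ is the least odd integer greater than $\xi$.

The proofs are in Appendices A.3 and A.4. Part (b) with $d=0.1$ gives the middle column of the table in Example 1.

Part (a) shows that a loose sparsity bound has a cost even when the truth is simple. In Example 1, suppose level 1 is the only important level. With $\bar s=p/2$, the moderate choice in BMJ's simulations, every valid test needs order $\sqrt p$ observations. With $\bar s=p/6$, a bounded number suffices.

**Remark 1.** The theorems also cover $\bar s=o(p)$. Every $R_k$ contains $(1,0)$, and comparing means shows that every $(u,v)\in R_1$ has $u+v\ge d$. Hence
$$\Big(\sum_{i>1+x}w_i\Big)^{-1}\le T(x,y)\le\Big(\sum_{i>1+(x+y)/d}w_i\Big)^{-1}.$$
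For the power law above, with bounded concentration and $\bar s=o(p)$, this gives $n^*\asymp\bar s^{\,\gamma-1}$.

### 4.2 The limit of partial conjunction

For each $i\ge2$, let $P_{i,1}$ be a p-value that is valid whenever $X\sim F$ and $\mathcal H_{i,1}$ holds. It may use the entire sample, additional randomness, and knowledge of the alternative. Write $P_{(1)}\le\dots\le P_{(p-1)}$ for the ordered values. The Simes version of BCP rejects when
$$P^{\mathrm S}:=\min_{\bar s\le m\le p-1}\frac{p-\bar s}{m-\bar s+1}P_{(m)}\le\alpha.$$
The Bonferroni version uses only the term $m=\bar s$, so its power is no greater.

**Theorem 4.1 (Sample size of BCP).**

(a) For every nondegenerate $F$, every such choice of p-values, and every $q\in[0,1]^p$,
$$\mathbb P_q(P^{\mathrm S}\le\alpha)\le\alpha\,\frac{p-1}{p-\bar s}\sum_{m=\bar s}^{p-1}\frac1m+\frac1{\bar s}\sum_{i=2}^p\min(1,nw_i).$$
Under Assumption 1, if $n\tau_p\to0$, the right side tends to $\alpha\log(1/u)/(1-u)$.

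(b) Under Assumption 1 with $u+v<1$, there are p-values for which the Simes version has level $\alpha$ on $\mathcal N$ and power at least $1-\alpha$ on $\mathcal A$ with $n=O(1/\tau_p)$.

The proof is in Appendix A.5. For $u=1/2$, the limit in (a) is about $1.39\alpha$.

Suppose that $u+v<1$ and $\alpha\log(1/u)<(1-\alpha)(1-u)$. At $\alpha=0.05$ the second condition holds for all $u\ge10^{-8}$. The best sample size for BCP then has order $1/\tau_p$. In the setting of Corollary 4.1, **the best valid test improves on the best BCP test by a factor of exact order $p^{1/k}$.** In Corollary 4.2(b), $k\to\infty$ as $d\to0$, so the exponent of the possible gain is small for weak effects.

### 4.3 Conditioning on sparse covariates

Let $\mathcal D=\{1,\dots,D\}$ be a fixed set of at least two covariates with abundances bounded below. BMJ's Theorem 3.4 justifies testing within $\mathcal D$ under the additional condition $|\mathcal S^c\cap\mathcal D|\ne1$.

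With that condition, the null implies $\theta_i=\theta_1$ for some other $i\in\mathcal D$. By Lemma 3.1, comparing these $D$ probabilities detects every alternative with $\mathcal S\cap\mathcal D=\{1\}$ from a bounded sample.

The hard instances behind Corollary 4.1 have $q_2=\dots=q_D=a$ under both hypotheses (Appendix A.3). So their alternatives are of this easy kind, and their nulls have $\mathcal S^c\cap\mathcal D=\{1\}$. Allowing this one excluded case raises the sample size from order 1 to order $p^{-1/k}/\tau_p$, for every method.

## 5 Discussion

Rare covariates make an abundant one hard to test because they may be the only evidence about the baseline. For the designs studied here, we have separated the part of this cost that every test pays from the part caused by testing one pair at a time.

The upper bound has limitations. Its constants are not uniform in the effect or the concentration. In particular, it does not give sharp rates for dense designs such as $\mathrm{Dirichlet}(2,\dots,2)$, although both lower bounds still apply there. The test statistic is tuned to $a$, $b$ and $s$, even though its validity does not depend on those choices being right. We offer it to establish the rate and make no claim about its performance in small samples.

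We have also not treated the exact boundaries between steps, or false discovery rate control. Because false discovery rate control does not require a valid test of each covariate, it may allow smaller samples.

## A Proofs

### A.1 Proof of Theorem 2.1

An observation from $\mathbb P_q$ can be generated in three stages. Draw $X\sim F$, then a hidden index $Z$ with $\mathbb P(Z=i\mid X)=X_i$, and then $Y\sim\mathrm{Bernoulli}(q_Z)$. The law of $(X,Z)$ does not depend on $q$, and $\mathbb P(Z=i)=w_i$. Consequently, if $q$ and $q'$ differ only in coordinate $i$, their $n$-sample laws satisfy
$$\mathrm{TV}(\mathbb P_q^{\,n},\mathbb P_{q'}^{\,n})\le\min(1,nw_i).\tag{1}$$

Suppose a test as in Definition 2.1 exists at sample size $n$. Apply Lemma 2.1 and (1) to $(a,a,\dots,a)$ and $(b,a,\dots,a)$. This gives
$$n\ge(1-2\alpha)/w_1.\tag{2}$$

**Step 1: Two priors.** Put $\epsilon=(1-2\alpha)/4$ and $C=1/(4\eta\epsilon)$. Let $0<t<T(\bar s_-,s_-)$, and write $\kappa_i=\kappa_i(t)$. Then
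$$(\bar s_-,s_-)=\sum_{i\ge2}(u_i,v_i)\qquad\text{with }(u_i,v_i)\in R_{\kappa_i}.$$
Choose witnesses $\nu_i,\nu_i'$. By Lemma 2.2, we can take them equal when $\kappa_i=K$.

Both priors set $q_1=b$ and draw the other coordinates independently. The first uses $q_i\sim\nu_i$, and the second uses $q_i\sim\nu_i'$.

**Step 2: The test separates the priors.** Under the first prior, $V=\#\{i:q_i\neq b\}$ is a sum of independent indicators with mean at most $\bar s_-$. If $\bar s_-=0$, then $V=0$. Otherwise Chebyshev's inequality gives
$$\mathbb P(V\ge\bar s)\le\frac{\bar s}{(\eta\bar s+C)^2}\le\frac1{4\eta C}=\epsilon.$$
In the same way, under the second prior, $\#\{i\ge2:q_i\ne a\}\ge s$ has probability at most $\epsilon$.

By Lemma 2.1, the average rejection probability is at most $\alpha+\epsilon$ under the first prior and at least $1-\alpha-\epsilon$ under the second. The two mixture laws of the data are therefore at total variation distance at least $2\epsilon$.

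**Step 3: The mixtures are close.** Condition on all $n$ pairs $(X,Z)$, and let $n_i$ be the number with $Z=i$. Consider a response sequence with $y_i$ ones among those $n_i$ observations. Under the first prior its conditional probability is
$$b^{y_1}(1-b)^{n_1-y_1}\prod_{i\ge2}\int x^{y_i}(1-x)^{n_i-y_i}\,d\nu_i(x).$$
Under the second prior, $\nu_i'$ replaces $\nu_i$. The two expressions agree unless some $i\geq 2$ with $\kappa_i<K$ has $n_i>\kappa_i$.

For each $k\in[K]$, applying the definition of $\kappa_i$ to the first index with $\kappa_i=k-1$ gives $\sum_{i:\kappa_i=k-1}(tw_i)^k\le1$. Also $\mathbb P(n_i\ge k)\le(nw_i)^k/k!$. Hence
$$2\epsilon\le\sum_{k=1}^K\ \sum_{i:\kappa_i=k-1}\frac{(nw_i)^k}{k!}\le e^{n/t}-1.$$
Thus $n\ge t\log(1+2\epsilon)$. Let $t$ increase to $T(\bar s_-,s_-)$ and combine the result with (2). ∎

### A.2 Proof of Theorem 3.1

We analyze the version of the test that has an unlimited supply of observations and never stops in Step 1. The actual test rejects only if this version does. The two differ with probability at most $\mathbb P(N>n)\le2/n$.

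In this version the counts $N_i\sim\mathrm{Poisson}(\lambda_i)$ are independent. Given the counts, the flipped responses are independent, and those with label $i$ have success probability
$$\tilde\theta_i=\zeta+(1-2\zeta)\theta_i\in[\zeta,1-\zeta].$$
So the strings $O_i$ are independent, with laws $Q_{i,\delta_{\tilde\theta_i}}$. Note that $|\tilde\theta_i-\theta_i|\le\zeta$.

**Step 1: Moments of $W$.** We claim that for independent $O_i\sim Q_i$,
$$\mathbb E W\le\Lambda\ \text{ if }Q\in\mathcal C_0,\qquad \mathbb EW^{-1}\le\Lambda\ \text{ if }Q\in\mathcal C_1.\tag{3}$$
This is the argument of Goldenshluger et al. (2015), which we include for completeness. For $Q\in\mathcal C_0$, put
$$x_i=\frac{\sum_oQ_i(o)\sqrt{Q_i^1(o)/Q_i^0(o)}}{\mathrm{aff}(Q_i^0,Q_i^1)}.$$
The derivative of the logarithm of the objective at $Q^0$, in the direction $Q-Q^0$, is $\frac12\sum_i(x_i-1)$. By optimality it is at most zero. Hence
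$$\mathbb EW=\Lambda\prod_ix_i\le\Lambda\exp\Big(\sum_i(x_i-1)\Big)\le\Lambda.$$
The second claim is symmetric.

**Step 2: Level.** Take a law in $\mathcal N$. If $\tilde\theta_1\notin J_b$, Hoeffding's inequality shows that the test passes its Step 2 with probability at most $2e^{-2h\zeta^2}\le\alpha$.

If $\tilde\theta_1\in J_b$, Lemma 3.1(b) gives $\tilde\theta_i\in J_b$ for every $i\notin\mathcal S$. The laws of the $O_i$ then form an element of $\mathcal C_0$. By (3) and Markov's inequality, $\mathbb P(W\ge\Lambda/\alpha)\le\alpha$.

**Step 3: Power in terms of $\Lambda$.** Take a law in $\mathcal A$. By Lemma 3.1(c), $|\tilde\theta_1-b|\le2\zeta$, and $|\tilde\theta_i-a|\le2\zeta$ for $i\notin\mathcal S$. So the laws of the $O_i$ form an element of $\mathcal C_1$. By Hoeffding's inequality, (3) and Markov's inequality, the actual test accepts with probability at most
$$\frac2n+\mathbb P(N_1<h)+2e^{-2h\zeta^2}+\frac{\Lambda^2}\alpha.$$
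By Lemma 3.1(a), each of the first three terms is at most $\alpha/4$ once $n\ge C/w_1$ with $C$ large. It remains to show that $\Lambda\le\alpha/2$.

**Step 4: The contribution of one covariate.** Let $\nu_i,\nu_i'$ be feasible measures that generate $Q^0,Q^1$. Put
$$u_i=1-\nu_i(J_b),\qquad v_i=1-\nu_i'(J_a),\qquad H_i=1-\mathrm{aff}(Q_i^0,Q_i^1).$$
Let $\ell_i$ be the largest $k\in\{0,\dots,K\}$ with $(1+\eta)(u_i,v_i)\in R_k$.

Suppose $\ell_i<k\le K$. By Lemma 3.2, the moments of $\nu_i$ and $\nu_i'$ of some order $m\le k$ differ by at least $\zeta$. Let $E$ be the set of strings that begin with $m$ ones. Then $Q_i^0(E)=\mathbb P(N_i\ge m)\int x^m\,d\nu_i$, and similarly for $Q_i^1$. Therefore
$$H_i\ge\frac12\Big(\sqrt{Q_i^0(E)}-\sqrt{Q_i^1(E)}\Big)^2\ge\frac{\zeta^2}8\,\mathbb P(N_i\ge k)\ge c_0\min(\lambda_i,1)^k,\tag{4}$$
where $c_0=\zeta^2/(8eK!)$.

**Step 5: Summing over covariates.** Choose an integer $B\ge1$ with $e^{-c_0B}\le\alpha/2$, and let
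$$z=\big((1+\eta)\bar s+B,\ (1+\eta)s\big).$$
We will take $C\ge B$, so we may assume $T(z)<\infty$. Put $t=2T(z)$, so that $z\notin\mathcal R(t)$. For $C$ large enough, the assumed sample size satisfies $n\ge2(1+A_0)^rBt$. Lemma 3.1(a) then gives $\lambda_i\ge Btw_i$.

Since $\Lambda\le\exp(-\sum_iH_i)$, it suffices to prove
$$\sum_iH_i\ge c_0B.\tag{5}$$
If at least $B$ indices have both $\ell_i<K$ and $Btw_i>1$, then (5) follows from (4).

Otherwise, set $\ell_i'=K$ when $Btw_i>1$, and $\ell_i'=\ell_i$ for all other $i$. Fewer than $B$ indices have changed. Assign the point $(1,0)$ to each changed index and $(1+\eta)(u_i,v_i)$ to each unchanged one. These points sum to at most $z$ coordinatewise, so
$$z\in\sum_{i=2}^pR_{\ell_i'}.$$

Let $\ell'_{(2)}\ge\dots\ge\ell'_{(p)}$ be the decreasing rearrangement of the $\ell_i'$. If $\ell'_{(j)}\ge\kappa_j(t)$ for all $j$, the last display would give $z\in\mathcal R(t)$. So there is a $j$ with $\ell'_{(j)}<k:=\kappa_j(t)$.

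The set $G=\{i:\ell_i'<k\}$ has at least $p-j+1$ elements. Since $w_j,\dots,w_p$ are the $p-j+1$ smallest of $w_2,\dots,w_p$,
$$\sum_{i\in G}(tw_i)^k\ge\sum_{l=j}^p(tw_l)^k>1.$$
Every $i\in G$ has $\ell_i<k$ and $Btw_i\le1$. Thus (4) gives
$$\sum_{i\in G}H_i\ge c_0\sum_{i\in G}(Btw_i)^k\ge c_0B^k\ge c_0B.$$
This proves (5). ∎

### A.3 Proof of Corollary 4.1

By Lemma 2.2, $R_m=R_K$ for all $m\ge K$. Since $(u,v)\in R_{k-1}\setminus R_k$, we have $k\le K$. By Assumption 1 and the ordering of the abundances, for each fixed $x\in(0,1)$,
$$\sum_{l\ge\lceil xp\rceil}w_l^k\asymp p\,\tau_p^k.\tag{6}$$

**Lower bound.** Take $\eta=\epsilon/2$ and $x=u\epsilon/4$. Let $t=c_1p^{-1/k}/\tau_p$. For a small constant $c_1$, (6) gives $\kappa_i(t)\le k-1$ for all $i\ge xp$.

Assign $(1,0)$, with witnesses $\delta_a$, to each index $2\le i<xp$. Assign $(1-\epsilon)(u,v)$ to each other index. The sum lies in $\mathcal R(t)$ and is at most
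$$p\big((1-3\epsilon/4)u,\ (1-\epsilon)v\big).$$
For large $p$ this is at most $(\bar s_-,s_-)$, including when $v=0$. So $T(\bar s_-,s_-)\ge t$, and Theorem 2.1 applies.

**Upper bound.** Since $R_k$ is closed, we can choose $\eta$ with $\frac{1+\eta}{1-\eta}(u,v)\notin R_k$. Let $t=C_1p^{-1/k}/\tau_p$. For a large constant $C_1$, (6) gives $\kappa_i(t)\ge k$ for at least $m=\lceil(1-\eta)p\rceil-1$ indices. Since $R_k$ is convex and preserved by increasing coordinates, $\mathcal R(t)\subseteq mR_k$.

On the other hand,
$$\frac1m\big((1+\eta)\bar s+C,\ (1+\eta)s\big)\longrightarrow\frac{1+\eta}{1-\eta}(u,v)\notin R_k.$$
So for large $p$ the value of $T$ in Theorem 3.1 is at most $t$. Finally, $\tau_p=O(1/p)$ because the abundances sum to one. Hence the bounded term $1/w_1$ is $O(t)$. ∎

### A.4 Proof of Corollary 4.2

**Part (a).** When $v=0$, the witness $\nu'$ must be $\delta_a$. A measure on $[0,1]$ with mean $a$ has mass at most $a/b$ at $b$, and $(a/b)\delta_b+(1-a/b)\delta_0$ attains this. So $(u,0)\in R_1$ if and only if $u\ge1-a/b$. Matching two moments forces $\nu=\delta_a$, so $(u,0)\notin R_2$ for $u<1$. Corollary 4.1 gives both cases.

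**Part (b).** Fix $m\ge1$. Consider the vectors of the first $m$ moments of measures with $\nu(\{b\})\ge1-u$, and those of measures with $\nu'(\{a\})\ge1-u$. These two sets are convex and compact, and they are disjoint exactly when $(u,u)\notin R_m$. By strict separation, this happens if and only if some polynomial $f$ of degree at most $m$ satisfies
$$(1-u)f(b)+u\min_{[0,1]}f>(1-u)f(a)+u\max_{[0,1]}f.$$
Rescale the domain and the range of $f$ to $[-1,1]$, and take the odd part. The condition becomes $D_m>u/(1-u)$, where
$$D_m=\max\{g(d):\ g\text{ an odd polynomial},\ \deg g\le m,\ |g|\le1\text{ on }[-1,1]\}.$$

Let $m'$ be the largest odd integer not exceeding $m$. We claim that
$$D_m=\sin\big(\min\{m'\arcsin d,\ \pi/2\}\big).\tag{7}$$
The Bernstein–Szegő inequality (Borwein and Erdélyi, 1995, Section 5.1) states that a real trigonometric polynomial $\varphi$ of degree at most $m'$ with $|\varphi|\le1$ satisfies $(\varphi')^2\le m'^2(1-\varphi^2)$. Apply it to $\varphi(x)=c\,g(\sin x)$ with $0<c<1$. Then $\arcsin\varphi$ is $m'$-Lipschitz and vanishes at zero. Evaluating at $x=\arcsin d$ and letting $c\to1$ gives the upper bound in (7). Equality is attained by
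$$g(y)=\sin\big(m'\arcsin(\rho y)\big),\qquad\rho=\min\{1,\ \sin(\pi/(2m'))/d\}.$$

Since $u/(1-u)<1$, (7) shows that $(u,u)\in R_m$ if and only if $m'\le\xi$. Let $k$ be the least odd integer above $\xi$. Then $(u,u)\notin R_k$. If $k\ge3$, then $k-2<\xi$, and this persists when $u$ is slightly decreased. So $(1-\epsilon)(u,u)\in R_{k-1}$ for some $\epsilon>0$. For $k=1$ this inclusion is automatic. Corollary 4.1 now applies. ∎

### A.5 Proof of Theorem 4.1

**Part (a).** We use the weighting argument of Hommel (1983) and Benjamini and Yekutieli (2001). Let $t_m=\alpha(m-\bar s+1)/(p-\bar s)$, and define
$$g(x)=\max\{1/m:\ \bar s\le m\le p-1,\ x\le t_m\},$$
with $g(x)=0$ if the set is empty. This function is nonincreasing and takes values in $[0,1/\bar s]$. Its integral is
$$\int_0^1g=\frac{\alpha}{p-\bar s}\sum_{m=\bar s}^{p-1}\frac1m.$$
If $P^{\mathrm S}\le\alpha$, then for some $m$ at least $m$ of the p-values are at most $t_m$. In that case $\sum_ig(P_{i,1})\ge1$. Hence
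$$\mathbb P_q(P^{\mathrm S}\le\alpha)\le\sum_{i=2}^p\mathbb E_q\,g(P_{i,1}).$$

Fix $i$, and obtain $q'$ from $q$ by replacing $q_i$ with $q_1$. By Lemma 2.1, $\mathcal H_{i,1}$ holds under $\mathbb P_{q'}$, so $\mathbb E_{q'}g(P_{i,1})\le\int_0^1g$. By (1),
$$\mathbb E_q\,g(P_{i,1})\le\int_0^1g+\frac{\min(1,nw_i)}{\bar s}.$$
Summing over $i$ proves the inequality.

Under Assumption 1, its first term tends to $\alpha\log(1/u)/(1-u)$. For any $x\in(0,1)$, its second term is at most $(p/\bar s)(x+nw_{\lceil xp\rceil})$, which tends to $x/u$ when $n\tau_p\to0$. Since $x$ is arbitrary, the second term tends to zero.

**Part (b).** Let $\epsilon=(1-u-v)/4$. Use the labels of Section 3.1 with a fixed $r$ such that $2A/r\le d/8$. Choose $h$ with $2e^{-hd^2/16}\le\epsilon\alpha/2$.

Set $P_{i,1}=\epsilon\alpha$ if labels 1 and $i$ each occur at least $h$ times and the means of their first $h$ responses differ by more than $d/2$. In this case call the p-value *small*. Otherwise set $P_{i,1}=1$. Under $\mathcal H_{i,1}$, Lemma 3.1(b) gives $\theta_i=\theta_1$, so $P_{i,1}$ is valid by Hoeffding's inequality. The Simes test rejects exactly when at least
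$$\bar s-1+\epsilon(p-\bar s)$$
of the p-values are small.

Under a law in $\mathcal N$, choose $p-\bar s$ indices $i\ge2$ outside $\mathcal S$. Only $\bar s-1$ indices $i\ge2$ remain, so rejection requires a fraction $\epsilon$ of the chosen p-values to be small. Each is small with probability at most $\epsilon\alpha$. Markov's inequality gives level $\alpha$.

Under a law in $\mathcal A$, at least $(1-\epsilon-v-o(1))p$ indices $i\le(1-\epsilon)p$ lie outside $\mathcal S$. By Lemma 3.1(c), each has $|\theta_i-\theta_1|\ge3d/4$. Take $n\ge C/\tau_p$ with $C$ large. Lemma 3.1(a) and Hoeffding's inequality show that each of these p-values is small with probability at least $1-\epsilon\alpha$.

By Markov's inequality, with probability at least $1-\alpha$, at most $\epsilon p$ of them fail to be small. On that event at least $(u+2\epsilon-o(1))p$ p-values are small, so the test rejects for all large $p$. ∎
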